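\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf The Sharp Phase Transition of Dynamical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The clustering algorithm of Milewski and Tabak evolves soft assignments by a reaction--diffusion flow, with a diffusivity that holds the ratio of diffusion to reaction at a prescribed value $\alpha$. This article determines when that flow, started from small uninformative noise, finds the classes. The data are $m$ samples from two symmetric classes with $L$ conditionally independent features and non-parametric marginals. Each feature supplies one nearest-neighbor network, so the degree stays bounded as $m\to\infty$. The final assignments are correlated with the classes for $\alpha_c<\alpha<1$, and uncorrelated for $\alpha<\alpha_c$ and for $\alpha\ge1$, with $\alpha_c$ explicit. The window is non-empty exactly above the Kesten--Stigum threshold of the network, and inside it the fraction of misclassified points is exponentially small in $L$. The proof follows the nonlinear flow for all time. Its limit is one of two solutions on an infinite tree: one grows out of a Gaussian wave that ignores the data, and the other out of an eigenfunction that carries the classes.
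\end{abstract}

\section{Introduction}

Many clustering procedures start from a random guess and improve it by a local, nonlinear rule. Their theory usually describes the minimizers of an energy, or the behavior near a good initial guess. Neither says whether a run from a random start arrives at the true classes. The question is most delicate on the networks used in practice, where each point has a few neighbors however large the sample. Local patterns in the initial noise can then freeze before any global information has been gathered.

Milewski and Tabak \cite{MT} proposed a flow designed to delay this freezing. A Bayesian reaction sharpens the assignments, diffusion on a network smooths them, and the diffusivity is continually reset so that the norm of the second term is $\alpha$ times that of the first. Their experiments led to two main observations. The outcome changes abruptly with $\alpha$: it is unstructured for small $\alpha$, uniform for $\alpha>1$, and correct in a range near $1$. And when each feature has its own network, the number of errors falls rapidly as features are added.

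This article proves both phenomena in a non-parametric model, and locates the transition exactly. Averages over the sample are normalized throughout: $\ip uv=\frac1m\sum_iu_iv_i$, $\|u\|^2=\ip uu$ and $\bar u=\ip u1$. The setting has four components:
\begin{enumerate}
\item {\bf Data.} There are $m$ independent samples, with hidden labels $y_i=\pm1$ of equal probability. Given the label, the $L\ge2$ real features $x_l$ are independent, with laws $(1\pm f_l)\rho^l$, where $\rho^l$ has no atoms. Under $\rho^l$, the contrast $f_l$ has a symmetric law, is almost surely nonzero, and $\theta_l=\int f_l^2\,d\rho^l<1$. No regularity is assumed. The pair $N(\pm1,1)$ is an example.

\item {\bf Networks.} For each feature, every point is joined with unit weight to its predecessor and its successor, the last point being joined to the first. We call $A$ the adjacency matrix of the union of these $L$ rings, and $\LL=2L-A$ its Laplacian.

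\item {\bf Flow.} If $P_i$ is the probability assigned to the first class and $u=2P-1$, the two-class flow of \cite{MT} on this network is
\begin{equation}\label{flow}
\dot u=R-\nu\LL u,\qquad R_i=\frac{(1-u_i^2)(u_i-\bar u)}{1+u_i^2-2u_i\bar u},\qquad \nu=\alpha\frac{\|R\|}{\|\LL u\|}.
\end{equation}

\item {\bf Initial condition.} $u(0)=m^{-\gamma}\xi$, where $\gamma>0$ and the $\xi_i$ are standard normal, independent of each other and of the data.
\end{enumerate}

Let $\kappa=2L-1$, and let $\mu\in(1,\kappa)$ solve
\begin{equation}\label{mu}
\sum_{l=1}^L\frac{2\theta_l}{\mu-1+2\theta_l}=1 .
\end{equation}
Define
$$ b=2L-2\sqrt\kappa,\qquad z=\begin{cases}2L-\mu-\kappa/\mu&\hbox{if }\mu^2>\kappa,\\ b&\hbox{otherwise,}\end{cases}\qquad \alpha_c=\frac{b}{b+2\gamma(b-z)} . $$
Then $0<z\le b$, and $\alpha_c<1$ exactly when $\mu^2>\kappa$. This is the Kesten--Stigum condition for the network.

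\begin{theorem}\label{main}
Fix $L$, the distributions, $\gamma>0$ and $\alpha>0$. There is a constant $C$ such that the following limits hold in probability as $m\to\infty$, uniformly over $t\ge C\log m$.
\begin{enumerate}
\item If $\alpha<\alpha_c$, the assignments become rigid and balanced, but carry no information: $\|u\|\to1$, $\bar u\to0$ and $\ip uy\to0$.
\item If $\alpha_c<\alpha<1$, then $\|u\|\to1$, $\bar u\to0$ and $|\ip uy|\to\omega$, where $\omega$ is a positive constant that does not depend on $\gamma$.
\item If $\alpha\ge1$, the assignments stay uniform: $\|u-\bar u\|\to0$ and $\ip uy\to0$.
\end{enumerate}
Moreover, suppose that $0<\theta_0\le\frac1L\sum_l\theta_l\le1-\theta_0$. Then in case 2 the limiting fraction of misclassified points satisfies
\begin{equation}\label{bless}
\frac{1-\omega}2\le e^{-cL}\qquad\hbox{for }L\ge L_0,
\end{equation}
where $c>0$ and $L_0$ depend only on $\alpha$ and $\theta_0$.
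\end{theorem}

When all $\theta_l$ equal $\theta$, we have $\mu=1+2(L-1)\theta$, and the window is open exactly when $\theta>1/(1+\sqrt{2L-1})$. Features of any strength therefore succeed beyond a critical dimension. For $L=8$ and $\theta=\gamma=\frac12$, one finds $\alpha_c\approx0.795$. As $\gamma\to0$ the window shrinks toward $1$, which accounts for the empirical choice of $\alpha$ in \cite{MT}.

The value of $\alpha_c$ comes from a race. Diffusion concentrates the noise at the edge $b$ of the bulk spectrum of $\LL$, and the adaptive rule responds by setting $\nu\approx\alpha/b$. The noise then grows like $m^{-\gamma}e^{(1-\alpha)t}$. The classes are carried by one eigenvector, with eigenvalue $z$, whose amplitude grows like $m^{-\gamma-1/2}e^{(1-\alpha z/b)t}$. The two reach order one together when $\alpha=\alpha_c$. Section \ref{sec:network} establishes this spectral picture. Section \ref{sec:race} shows that the nonlinearity does not change the winner, although for small $\gamma$ it is initially much larger than the signal. Section \ref{sec:limit} follows the winner through the fully nonlinear stage.

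The model is narrower than the algorithm of \cite{MT}. It has two classes, it measures distances in ranks, and it applies the basic rule for $\nu$ to the union of the networks, where \cite{MT} would add their norms. The borderline $\alpha=\alpha_c$ is not treated. The thresholds belong to this flow on this network, and are not limits on what other methods can extract from the data.

Diffuse-interface methods on graphs go back to \cite{BF}, and variational continuum limits such as \cite{GS} concern minimizers on graphs of diverging degree. In the sparse block model, belief propagation from a random start was predicted to reach the Kesten--Stigum threshold \cite{DKMZ}; the proofs that this threshold is attainable use path counts or spectral methods \cite{Mas,MNS,BLM}. Nonlinear dynamics without a warm start have been analyzed for dense matrices \cite{LFW}, and for sparse graphs a large constant factor above the threshold \cite{LMRRW}. We know of no earlier proof that a nonlinear reaction--diffusion flow reaches it at bounded degree. That such flows first amplify the Fiedler vector is familiar, see for instance \cite{Cou}, and the emergence of a Gaussian profile from small noise is proved for the Allen--Cahn equation in \cite{HLR}. Our spectral lemma is the counterpart for these networks of Friedman's theorem \cite{Fri} and of Bowen's theorem for the regular block model \cite{Bow}. Other borrowed ideas are credited where they are used.

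\section{The network for many observations}\label{sec:network}

We first describe the neighborhood of a typical point, and then the spectrum of $\LL$. The letters $c$ and $C$ denote positive constants independent of $m$, and ``with high probability'' means with probability tending to one.

\subsection{Local structure}

A \emph{direction} $\sigma$ is a feature together with an orientation. Its opposite is $\bar\sigma$, and $v\sigma$ is the neighbor of $v$ in that direction. The reduced words in the $2L$ directions form a regular tree with root $o$. A \emph{line} is a doubly infinite path of this tree along one feature.

A vector on the sample, seen from a point $i$, defines a field on the tree, whose value at $\sigma_1\cdots\sigma_n$ is the entry at $i\sigma_1\cdots\sigma_n$. Vectors \emph{converge locally} if the joint law of these fields, with $i$ uniform, converges weakly in the product topology. The limits are stationary random fields. For such fields, $\ip\cdot\cdot$, $\|\cdot\|$ and the bar refer to expectations at the root.

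The \emph{marked tree} is generated outward from a fair label $Y_o=\pm1$. Each new line of feature $l$ through a vertex with label $\pm1$ receives a mark $f$, distributed as $f_l$ under $(1\pm f_l)\rho^l$. The other vertices of that line receive independent labels with mean $f$.

\begin{lemma}\label{local}
\begin{enumerate}
\item The vectors $y$ and $f_l(x_l)$ converge locally, in probability, to the labels and marks of the marked tree.
\item For $1\le r\le\log m$, the expected number of points whose ball of radius $r$ is not a tree is at most $C^r$.
\item Let $N_k$ count the closed walks of length $k$ that do not backtrack, even cyclically. Then $\lim_m\E N_k=\kappa^k+\mu^k+O(\kappa^{k/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the sorted values of feature $l$, the labels along its ring are independent with means $f_l$. The average difference of $f_l$ between consecutive points tends to zero in absolute value, as one sees by approximating $f_l$ in $L^1(\rho^l)$ by a continuous function of compact support. So the statistics of finite windows of the ring converge to those of a marked line.

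Now condition on $y$ and on the sequence of values and labels along every ring. The points are placed on the rings by independent, uniform, label-preserving bijections. Exploring the neighborhoods of two uniform points gives two independent marked trees in the limit, which proves 1.

Outside an event of exponentially small probability, both classes have at least $m/3$ points. Then any $k\le m/24$ prescribed edges are present with probability at most $(4/m)^k$. Indeed, on each ring they form paths, and once the first point of a path is placed, every other point has a prescribed position. The expected number of cycles of length $k$ is therefore at most $C^k$, which gives 2.

By the same bound, walks whose image has more edges than vertices contribute $O(1/m)$ to $\E N_k$. The others wind around a simple cycle. A short cycle uses at least two features. Fix its word, and let $l_1,\ldots,l_j$ be the features of its maximal cyclic segments. Given the labels $\epsilon_1,\ldots,\epsilon_j$ at the corners, segment $i$ has about $\frac m4(1+\theta_{l_i}\epsilon_i\epsilon_{i+1})$ positions on its ring, and each corner is matched with probability about $2/m$. Summing over the labels, the expected count tends to $1+\prod_i\theta_{l_i}$. Walks that wind more than once thus contribute $O(\kappa^{k/2})$.

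There are $\kappa^k+O(1)$ cyclically reduced words. The sum of $\prod_i\theta_{l_i}$ over them is $\Tr W^k+O(1)$, where $W_{\sigma\sigma}=1$, $W_{\sigma\bar\sigma}=0$, and otherwise $W_{\sigma\sigma'}$ is the $\theta$ of the feature of $\sigma'$. On vectors odd under $\sigma\to\bar\sigma$, $W$ is the identity. On even ones it is similar to $\mathrm{diag}(1-2\theta_l)+2\sqrt\theta\sqrt\theta^{\,T}$. By (\ref{mu}) and interlacing, its eigenvalues are $\mu$ and numbers in $[-1,1]$. This proves 3.
\end{proof}

\subsection{The eigenfunction that carries the classes}\label{sec:psi}

Suppose that $\mu^2>\kappa$. We use a martingale of Kesten--Stigum type \cite{KS}. Give a directed edge on a line of feature $l$ and mark $f$ the weight $c_lf$, with $c_l=(\mu-1+2\theta_l)^{-1}$. By (\ref{mu}), its $\kappa$ non-backtracking continuations have expected total weight
$$ c_lf+2\sum_{k\ne l}c_k\theta_kf=\mu c_lf . $$
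So the total weight of the edges reached from $(v,\sigma)$ in $n$ steps, divided by $\mu^n$, is a martingale. Its increment is $\mu^{-n-1}$ times a sum of $\kappa^n$ bounded, centered, conditionally independent terms. It therefore converges, almost surely and in every $L^p$ with $p<\infty$, to a limit $M(v,\sigma)$.

Put $\Psi^0_v=\sum_\sigma M(v,\sigma)$. Then $\mu M(v,\sigma)=\Psi^0_{v\sigma}-M(v\sigma,\bar\sigma)$, and using this relation twice gives
\begin{equation}\label{MPsi}
(\mu^2-1)M(v,\sigma)=\mu\Psi^0_{v\sigma}-\Psi^0_v .
\end{equation}
Summing over $\sigma$ yields $\LL\Psi^0=z\Psi^0$. Also $\E[\Psi^0_o\,|\,Y_o]=2\sum_lc_l\theta_lY_o=Y_o$. We set $\Psi=\Psi^0/\|\Psi^0\|$. It is a limit of linear combinations of the marks with non-negative coefficients. When $\mu^2\le\kappa$ we set $\Psi=0$.

\subsection{The spectrum}

Let $\pi$ be the spectral measure of $\LL$ at a vertex of the tree. This is the Kesten--McKay law on $[b,4L-b]$, whose density vanishes like a square root at the ends. Local convergence does not exclude a few stray eigenvalues, and a single one could win the race. Following \cite{Sch,CGTV}, we exclude them through the functional
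$$ \ell_m(h)=\E\Tr h(\LL)-m\int h\,d\pi . $$
We bound it by deleting one sample. This replaces the local resampling used for regular graphs in \cite{HY}.

\begin{lemma}\label{trace}
There are $C$ and $k_0$ such that $|\ell_m(h)|\le C\|h\|_{C^{k_0}[-1,4L+1]}$ for all smooth $h$.
\end{lemma}

\begin{proof}
Let $G=(A-\zeta)^{-1}$, with $|\mathrm{Re}\,\zeta|\le2L+1$ and $\eta=\im\zeta\in(0,1]$. Let $G^{(v)}$ be the resolvent with the row and column $v$ deleted, and $g_{\sigma\sigma'}(v)=G^{(v)}(v\sigma,v\sigma')$. We take $v$ uniform, so that $v\sigma$ is uniform too. Write $X\prec X'$ for $|X|\le C\eta^{-C}X'$. Call a random variable \emph{small} if $X\prec1$ and $\E|X|^2\prec1/m$, and \emph{negligible} if also $\E X\prec1/m$. A product of two small variables is negligible.

Let $\g$ solve $\g=-1/(\zeta+\kappa\g)$ with $\im\g>0$. We will show that $g_{\sigma\sigma}-\g$ is negligible, and so is $g_{\sigma\sigma'}$ for $\sigma\ne\sigma'$. Then $G(v,v)=-1/(\zeta+\sum g_{\sigma\sigma'})$ differs negligibly from its value $-1/(\zeta+2L\g)$ on the tree. The Stieltjes transform of $\ell_m$ is thus $O(\eta^{-C})$, and the lemma follows from the Helffer--Sj\"ostrand formula.

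\emph{Step 1: different rings.} Let $v'\ne v$ lie a prescribed number of steps from $v$ on ring $l$, and let $\sigma$ belong to another feature. We claim that $G^{(v)}(v\sigma,v')$ is negligible, uniformly in the number of steps.

The other $m-1$ samples have their own network, with resolvent $G'$. Feature $k$ of $v$ falls in a gap $I_k$ of its $k$th ring. Given the label of $v$, these gaps are chosen independently, each with probability at most twice its $\rho^k$-measure. The squares of these measures have expected sum $2/m$. So, for $k\ne k'$ and any matrix $H$ indexed by pairs of gaps and determined by the other samples,
\begin{equation}\label{gaps}
|\E H(I_k,I_{k'})|\le\frac8m\sup\|H\|_{\rm op}.
\end{equation}

List the $2L$ endpoints of the gaps and $v'$, allowing repetitions, and group them in blocks by feature, with $v'$ in block $l$. Each member of block $k$ is a bijective function of $I_k$. Let $\mathcal G$ and $\mathcal G'$ be the matrices of entries of $G^{(v)}$ and $G'$ on this list. Since $G^{(v)}$ arises from $G'$ by removing the edges $I_k$, we have $\mathcal G=\mathcal G'+\mathcal G'J\mathcal G$ with $J$ constant and block diagonal. Split $\mathcal G'=\mathcal D+\mathcal O$ into its block diagonal part and the rest. The matrix with entries $|G'(i,j)|^2$ has row and column sums at most $\eta^{-2}$, so $\mathcal O$ is small by (\ref{gaps}).

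Block $k$ of $\mathcal D_1=(1-\mathcal DJ)^{-1}\mathcal D$ consists of entries of the resolvent with only $I_k$ removed. It is $\prec1$ and does not depend on the other gaps. We have
$$ \mathcal G-\mathcal D_1=(1+\mathcal D_1J)\,\mathcal O\,(1+J\mathcal G), $$
so the left side is small. We may therefore replace $\mathcal G$ by $\mathcal D_1$ on the right, with a negligible error. Every entry is then a sum of terms $H(I_k,I_{k'})$, where $H$ is $G'$ with its rows and columns permuted and multiplied by factors $\prec1$. The claim follows from (\ref{gaps}).

\emph{Step 2: the same ring.} Fix $\sigma$ and let $v_j=v\sigma^j$. Put $\chi=G^{(v)}(\cdot,v_{-1})$ with $\chi(v)=0$, and $\chi_j=\chi(v_j)$, so that $\chi_1=g_{\sigma\bar\sigma}(v)$. Then $(A-\zeta)\chi=\delta_{v_{-1}}+K\delta_v$, where $K=\sum_{\sigma'}g_{\sigma'\bar\sigma}(v)$. For $1\le j\le m-2$, solving this equation off $v_j$ gives
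$$ \chi(v_j\sigma')=G^{(v_j)}(v_j\sigma',v_{-1})+KG^{(v_j)}(v_j\sigma',v)-\chi_j\sum_{\sigma''}g_{\sigma'\sigma''}(v_j). $$
Insert this, for $\sigma'\ne\sigma,\bar\sigma$, in the equation at $v_j$. The result is
\begin{equation}\label{ring}
\chi_{j-1}+\chi_{j+1}-(\zeta+\Sigma_j)\chi_j=X_j+KX_j'+\chi_jX_j'' ,
\end{equation}
where $X_j,X_j',X_j''$ are negligible by Step 1, and $\Sigma_j$ is the sum of $g_{\sigma'\sigma''}(v_j)$ over $\sigma',\sigma''\notin\{\sigma,\bar\sigma\}$. Since $\im\Sigma_j\ge0$, the tridiagonal matrix on the left has imaginary part at most $-\eta$. Conjugating it by $e^{\pm c\eta j}$ changes it by at most $\eta/2$, so its inverse has entries bounded by $2\eta^{-1}e^{-c\eta|i-j|}$. The boundary values are $\chi_0=0$ and $\chi_{m-1}\prec1$, and $e^{-c\eta m}\prec1/m$. Hence $\chi_j$ is small, uniformly for $j\le m/2$. In particular, all off-diagonal $g_{\sigma\sigma'}$ are small.

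\emph{Step 3: the diagonal.} By Schur's formula,
\begin{equation}\label{schur}
g_{\sigma\sigma}(v\bar\sigma)=-\frac1{\zeta+\Sigma},\qquad \Sigma=\sum_{\sigma',\sigma''\ne\bar\sigma}\Big(g_{\sigma'\sigma''}-\frac{g_{\sigma'\bar\sigma}\,g_{\bar\sigma\sigma''}}{g_{\bar\sigma\bar\sigma}}\Big)(v).
\end{equation}
Diagonal entries have imaginary part at least $c\eta$. So (\ref{schur}) differs by a small variable from $g^*=-1/(\zeta+\sum g_{\sigma'\sigma'})$, the sum being over $\sigma'\ne\bar\sigma$. As in \cite{FHS}, we measure distance by $Q(g)=|g-\g|^2/\im g$. The Cauchy--Schwarz inequality gives
$$ Q(g^*)=|\g|^2\frac{|\sum(g_{\sigma'\sigma'}-\g)|^2}{\eta+\sum\im g_{\sigma'\sigma'}}\le|\g|^2\sum Q(g_{\sigma'\sigma'}). $$
The equation for $\g$ gives $\kappa|\g|^2=1-\eta|\g|^2/\im\g\le1-c\eta$. On the set $\{|g|\le1/\eta,\ \im g\ge c\eta^3\}$, which contains all these variables, $\sqrt Q$ has Lipschitz constant $\prec1$. So $q=\max_\sigma\E Q(g_{\sigma\sigma})$ satisfies $\sqrt q\le\sqrt{(1-c\eta)q}+C\eta^{-C}m^{-1/2}$. Thus $g_{\sigma\sigma}-\g$ is small.

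\emph{Step 4: the means.} For $j\le m/2$ we can now replace $\Sigma_j$ by $(2L-2)\g$ and $K$ by $\g$ in (\ref{ring}), with negligible errors. Taking expectations and inverting as in Step 2 gives $\E\chi_1\prec1/m$. Finally, (\ref{schur}) shows that $g_{\sigma\sigma}(v\bar\sigma)-\g-\g^2(\Sigma-\kappa\g)$ is negligible. Hence $d=\max_\sigma|\E g_{\sigma\sigma}-\g|$ satisfies $d\le\kappa|\g|^2d+C\eta^{-C}/m$, and $d\prec1/m$.
\end{proof}

\begin{lemma}\label{spectrum}
With high probability, all eigenvalues of $\LL$ are at least $b-o(1)$, except for a simple eigenvalue $0$ and, if $\mu^2>\kappa$, a simple eigenvalue $z+o(1)$. The unit eigenvector $\psi$ of the latter is within $o(1)$ in norm of a vector with bounded sixth moment. With a suitable sign, it converges locally to $\Psi$, jointly with the marks.
\end{lemma}

\begin{proof}
Let $h_k=T_k(s)$, where $T_k$ is the Chebyshev polynomial and $s(x)=(2L-x)/(2\sqrt\kappa)$. The Ihara--Bass formula for a regular graph gives $\E N_k=2\kappa^{k/2}\ell_m(h_k)$ for $k\ge1$. So $\ell_m$ converges on polynomials by Lemma \ref{local}. By Lemma \ref{trace} it converges on smooth functions, to a compactly supported distribution $\ell$.

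Suppose that $\mu^2>\kappa$. We have $2\kappa^{k/2}h_k(0)=\kappa^k+1$ and $2\kappa^{k/2}h_k(z)=\mu^k+(\kappa/\mu)^k$. Hence $\ell-\delta_0-\delta_z$ is bounded on the $h_k$, and so on the powers of $s$, which are convex combinations of them. Its Stieltjes transform is then analytic for $|s|>1$, so it is supported in $[b,4L-b]$. The expected number of eigenvalues at any fixed distance or more from this interval is therefore at most $2+o(1)$. If $\mu^2\le\kappa$, the same argument without $\delta_z$ gives $1+o(1)$, and we are done.

For $\mu^2>\kappa$, evaluate on the sample the $n$th approximation to $\Psi$ from Section \ref{sec:psi}. By Lemma \ref{local} the resulting vector has bounded sixth moment, its norm tends to $1$, and its image under $\LL-z$ tends to zero, as $m\to\infty$ and then $n\to\infty$. So with high probability there is an eigenvalue $z+o(1)$. The count above leaves room only for this one and $0$. It is therefore isolated, and the same vectors approximate $\psi$.
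\end{proof}

We set $\psi=0$ when $\mu^2\le\kappa$. The lemma passes to any local limit: every square-integrable stationary function $h$ of the limiting fields satisfies
\begin{equation}\label{poincare}
\ip h{\LL h}\ge b\,(\|h\|^2-\bar h^2)-(b-z)\ip h\Psi^2 .
\end{equation}
This is immediate for bounded continuous local functions, and extends by density.

\section{The competition between classes and noise}\label{sec:race}

This section follows the flow from its initial condition until $u$ is of order one.

\subsection{Diffused noise}

Let $p(\tau)=\int e^{-2\tau x}d\pi(x)$, which is of order $(1+\tau)^{-3/2}e^{-2b\tau}$. Let $\lambda(\tau)\le\lambda_2(\tau)$ be the mean and the root mean square of $x$ under $e^{-2\tau x}d\pi/p$. Both are at least $b$ and tend to $b$. With $\Pi$ the projection orthogonal to $1$ and $\psi$, define
$$ V_\tau=p(\tau)^{-1/2}e^{-\tau\LL}\,\Pi\xi . $$
The same formula on the tree, without $\Pi$, defines a Gaussian field $\Gamma_\tau$ with $\|\Gamma_\tau\|=1$ and $\|\LL\Gamma_\tau\|=\lambda_2$. As $\tau\to\infty$ it converges in law to the \emph{Gaussian wave} $\Gamma$ at the spectral edge \cite{CGHV}. This field satisfies $\LL\Gamma=b\Gamma$. Its covariance at distance $d$ is the radial eigenfunction $(1+d\frac{\kappa-1}{\kappa+1})\kappa^{-d/2}$, which is positive.

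\begin{lemma}\label{noise}
For each $C_1$ there is $c\in(0,\frac12)$ such that the following holds with high probability, uniformly for $\tau\le C_1\log m$. The vector $V_\tau$ is within $m^{-c}$ in norm of a vector with bounded sixth moment. Its local law, jointly with the labels and marks, is within $o(1)$ of that of $\Gamma_\tau$ and an independent marked tree.
\end{lemma}

\begin{proof}
We have $e^{-\tau(x-b)}=\E h_{|X|}(x)$, where $X$ is a simple random walk of rate one at time $2\sqrt\kappa\tau$. Fix a small $\epsilon$, let $r=\lfloor\epsilon\log m\rfloor$, and define the polynomial
$$ q_\tau=p^{-1/2}e^{-b\tau}\,\E\big[h_{|X|};\ |X|\le r\big]. $$
Within distance $(\log m)^{-2}$ of $[b,4L-b]$ we have $|h_k|\le e^{Ck/\log m}$. There, Chernoff's bound shows that $q_\tau$ is within $m^{-c}$ of $p^{-1/2}e^{-\tau x}$.

By Lemma \ref{trace}, the expected number of the other eigenvalues is at most a power of $\log m$. So the component of $\xi$ in their span has norm at most $m^{-1/3}$. On that span, $q_\tau(\LL)$ has norm at most $m^{C\epsilon}$, and $p^{-1/2}e^{-\tau\LL}\Pi$ has norm at most $m^{o(1)}$ by Lemma \ref{spectrum}. After decreasing $c$, it follows that $\|V_\tau-q_\tau(\LL)\xi\|\le m^{-c}$.

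The entries of $q_\tau(\LL)\xi$, their standard deviations and their derivatives in $\tau$ are at most $m^{C\epsilon}$. All but $m^{C\epsilon}$ points have a tree as their ball of radius $2r$. Near these points, given the data, $q_\tau(\LL)\xi$ has the same law as on the tree, where it is within $m^{-c}$ of $\Gamma_\tau$. Entries at distance more than $2r$ are independent. So the sixth moment, and the average of any bounded Lipschitz local function, have conditional variance at most $m^{-1+C\epsilon}$. For small $\epsilon$, Chebyshev's inequality and a union bound over a grid of mesh $m^{-1/2}$ in $\tau$ finish the proof.
\end{proof}

\subsection{The reaction near the uninformative state}

The reaction is $R=u-\bar u-n(u)$, where $n(u)_i=n(u_i,\bar u)$ and
$$ n(x,s)=\frac{2x(x-s)^2}{1+x^2-2xs}=2x-\frac{2x(1-s^2)}{1+x^2-2xs}. $$
We use this formula for all real $x$ and $|s|\le\frac12$. The function $n(x,0)=2x^3/(1+x^2)$ is increasing, with derivative at most $C\min(1,|x|)$. The difference $n(x,s)-n(x,0)$ has derivative $O(|s|)$ in $x$ and $O(|x|)$ in $s$. So, with $h=u-\tilde u$,
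$$ n(u)-n(\tilde u)=Dh+O\big((\|u\|+\|\tilde u\|)\|h\|\big), $$
where $D$ is diagonal and $0\le D_i\le C\min(1,|u_i|+|\tilde u_i|)$. By Lemma \ref{spectrum} and H\"older's inequality, $\|D\psi\|\le C(\|u\|+\|\tilde u\|)^{2/3}+o(1)$. Let $h^\perp$ be the part of $h$ orthogonal to $\psi$. Then, for any $\epsilon>0$,
\begin{equation}\label{onesided}
|\ip\psi{n(u)-n(\tilde u)}|\le\epsilon\|h\|,\qquad \ip{h^\perp}{n(u)-n(\tilde u)}\ge-\epsilon\|h\|\,\|h^\perp\|,
\end{equation}
provided that $\|u\|$ and $\|\tilde u\|$ are small and $m$ is large. The individual entries need not be small. We will also use two elementary bounds, valid on $[-1,1]^m$:
\begin{equation}\label{Rbounds}
-1\le u_i+R_i\le1,\qquad |R_i|\le\frac{|u_i-\bar u|}{1-|\bar u|}.
\end{equation}
By the first, the cube is invariant and $1\pm\bar u$ decay at most at unit rate. Solutions therefore exist for all time, constant vectors being equilibria.

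\subsection{Selection of a wave}

Put $(\Phi,\lambda_*)=(\Gamma,b)$ if $\alpha<\alpha_c$, and $(\Phi,\lambda_*)=(\Psi,z)$ if $\alpha_c<\alpha<1$.

\begin{lemma}\label{select}
In either case there are events of high probability, and times $T_m\le C\log m$, with the following property. Every sequence of realizations in these events has a subsequence along which $u(T_m+\cdot)$ or its negative converges locally, jointly with the marks, to a stationary field $U(t)$ that solves (\ref{flow}) for all real $t$. For $t\le0$ and some $c_0>0$,
\begin{equation}\label{emerge}
\|U(t)-a(t)\Phi\|\le Ca(t)^{1+c_0},\qquad \dot a=(1-\nu\lambda_*)\,a\ge ca>0 .
\end{equation}
If $\alpha<\alpha_c$, then $\Gamma$ is independent of the marked tree and $\ip{U(t)}\Psi=0$ for $t\le0$.
\end{lemma}

\begin{proof}
Let $c_1=(1-\alpha)b/(2\alpha)$. Condition on typical data. Call $\xi$ \emph{good} if $\pm\xi$ satisfy Lemma \ref{noise} with $C_1=\gamma/c_1$, $|\bar\xi|\le m^{-c}$, and $u(0)\in(-1,1)^m$.

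\emph{Step 1: one solution.} Use $\tau=\int_0^t\nu$ as time, with primes for derivatives. Put $a=m^{-\gamma}e^tp(\tau)^{1/2}$, $\phi=u/a$ and $N=n(u)/a$. Then $\phi(0)=\xi$ and
\begin{equation}\label{scaled}
\begin{gathered}
\phi'=(\lambda-\LL)\phi-\nu^{-1}(\bar\phi+N),\qquad(\log a)'=\nu^{-1}-\lambda,\\
\nu^{-1}=\frac{\|\LL\phi\|}{\alpha\|\phi-\bar\phi-N\|},
\end{gathered}
\end{equation}
while $V'=(\lambda-\LL)V$. Write $\phi=V_\tau+\beta\psi+w$ with $\beta=\ip\phi\psi$. Fix a small $\beta_0$ and a much smaller $a_0$. We \emph{stop} when $a=a_0$, $|\beta|=\beta_0$ or $\|w\|=\beta_0$. Below, $\epsilon$ denotes constants that can be made arbitrarily small by decreasing $a_0$ and increasing $m$.

Lemma \ref{noise} gives $\|n(aV)\|/a\le C(a^2+m^{-c})$. So before stopping we have $\nu^{-1}=\lambda_2/\alpha+O(\beta_0)$. Thus $\nu^{-1}\ge b$ and $(\log a)'\ge c_1$, which keeps $\tau\le C_1\log m$. Moreover,
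\begin{equation}\label{amplitude}
\log a=-\gamma\log m+\Big(\frac{1-\alpha}\alpha\,b+O(\beta_0)\Big)\tau+o(\log m).
\end{equation}
Since $a\ge m^{-\gamma}$, we have $\|n(aV)\|/a\le Ca^{c_0}$ with $c_0=\min(1,c/\gamma)$. Apply (\ref{onesided}) with $\tilde u=aV$, together with $\ip w{\LL w}+\nu^{-1}\bar w^2\ge(b-o(1))\|w\|^2$. This gives
\begin{align*}
|\beta|'&\ge(\lambda-z)|\beta|-\epsilon(|\beta|+\|w\|)-Ca^{c_0},\\
\|w\|'&\le(\lambda-b)\|w\|+\epsilon(|\beta|+\|w\|)+Ca^{c_0}.
\end{align*}
Either $\beta\equiv0$ or $z<b$. In both cases $\Theta=\|w\|-\sqrt\epsilon\,|\beta|$ satisfies $\Theta'\le(\lambda-b+2\epsilon)\Theta+Ca^{c_0}$, and $\Theta\le a^{c_0}$ initially. As $\lambda\to b$, while $a^{c_0}$ grows at rate at least $c_0c_1$, we obtain
\begin{equation}\label{wbound}
\|w\|\le\sqrt\epsilon\,|\beta|+Ca^{c_0}.
\end{equation}
So $w$ is never the cause of stopping.

\emph{Step 2: two solutions.} The forcing $a^{c_0}$ may far exceed the initial value of $\beta$, which is of order $m^{-1/2}$. We remove it by comparing two good solutions at the same $\tau$, before either stops. Let $h=\phi-\tilde\phi$ and $k=\log(a/\tilde a)$.

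By (\ref{wbound}), $\phi$ is within $\epsilon$ of a vector with bounded sixth moment, and $|\bar\phi|\le\epsilon$. Both $n$ and $x\partial_xn+s\partial_sn$ are bounded by $C\min(|x|,x^2)+C|xs|$. Hence $N$, and its derivative in $\log a$ at fixed $\phi$, have norm at most $\epsilon$ for every $a\le a_0$. It follows that
$$ |k'|=|\nu^{-1}-\tilde\nu^{-1}|\le C\|h\|+\epsilon|k| . $$
In the equation for $h$, this difference multiplies a vector of norm at most $\epsilon$. Using (\ref{onesided}) at amplitude $a$, and writing $X=|\ip h\psi|$, we find
$$ |X'-(\lambda-z)X|\le\epsilon(\|h\|+|k|),\qquad \|h^\perp\|'\le(\lambda-b)\|h^\perp\|+\epsilon(\|h\|+|k|). $$
Put $Z=\|h^\perp\|+\sqrt\epsilon\,|k|$. With a new $\epsilon$,
\begin{equation}\label{cone}
|X'-(\lambda-z)X|\le\epsilon(X+Z),\qquad Z'\le(\lambda-b)Z+\epsilon(X+Z).
\end{equation}
Let $s_*=\alpha\gamma/((1-\alpha)b)$. The inequality $\alpha<\alpha_c$ is equivalent to $(b-z)s_*<\frac12$.

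\emph{Step 3: the case $\alpha<\alpha_c$.} By (\ref{amplitude}), stopping occurs by $\tau=(s_*+O(\beta_0))\log m$. For small $\beta_0$ and $\epsilon$, (\ref{cone}) then gives $X\le m^{1/2-2\delta}\|\xi-\tilde\xi\|$ with some $\delta>0$.

Fix $\tau$, and let $S$ be the set of good $\xi$ that have not stopped by then and have $\beta(\tau)\ge m^{-\delta}$. The flow is odd, so $\beta(\tau)\le-m^{-\delta}$ on $-S$. The Euclidean distance between $S$ and $-S$ is therefore at least $2m^\delta$. Two sets at distance $d$ have Gaussian measures with product at most $e^{-d^2/4}$, so $S$ has probability at most $\exp(-m^{2\delta}/2)$. Take a union bound over a grid of mesh $1/m$, and use $|\beta'|\le C$. With high probability, $\beta=o(1)$ until stopping, which therefore occurs at $a=a_0$. Call that time $T_m$.

\emph{Step 4: the case $\alpha>\alpha_c$.} Choose $s<s_*$ with $(b-z)s>\frac12$, and let $\tau_1=s\log m$. Consider two good noises that differ by a multiple of $\psi$, neither of which stops by $\tau_1$. Then $Z(0)=0$, and (\ref{cone}) preserves the inequality $Z\le X$. Hence $2\beta_0\ge X(\tau_1)\ge m^{1/2+\delta}X(0)$ for some $\delta>0$. The set of such noises thus meets every line parallel to $\psi$ in a set of Euclidean diameter at most $m^{-\delta}$, and has probability $o(1)$. By (\ref{amplitude}), $a=o(1)$ up to $\tau_1$. So with high probability we stop with $|\beta|=\beta_0$ and $a=o(1)$. Changing the sign of $u$ if needed, $\beta=\beta_0$.

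Return to the time $t$, and write $u=B\psi+u^\perp$ and $x=\|u^\perp\|/B$. At stopping, $x\le2/\beta_0$ and $B=o(1)$. While $x\le3/\beta_0$ and $B\le a_0$, (\ref{onesided}) with $\tilde u=B\psi$ gives
\begin{align*}
|\dot B-(1-\nu z)B|&\le\epsilon\|u^\perp\|+(CB^2+o(1))B,\\
\frac d{dt}\|u^\perp\|&\le\big(\max(0,1-\nu b)+\epsilon\big)\|u^\perp\|+(CB^2+o(1))B .
\end{align*}
Here $\nu z\le(1+\alpha)/2$ by (\ref{Rbounds}) and Lemma \ref{spectrum}, and $\nu\ge c\beta_0$ because $\|R\|\ge\ip R\psi\ge B/2$. Hence $cB\le\dot B\le2B$ and $\dot x\le-cx+CB^2+o(1)$, with constants depending on $\beta_0$. So $B$ reaches $a_0$, at a time $T_m\le C\log m$. At bounded times before $T_m$ we have $x\le CB^2+o(1)$.

\emph{Step 5: the limit.} In both cases $T_m\to\infty$. On bounded intervals around $T_m$, (\ref{Rbounds}) and the spectral gap show that $\nu$ is bounded, and that $1-|\bar u|$ and $\|u-\bar u\|$ are bounded below. The coordinates of $u$ are then uniformly Lipschitz in time. So a subsequence converges locally, and the limit solves (\ref{flow}).

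If $\alpha<\alpha_c$, then $\tau\to\infty$ and $\|V'\|\to0$ on bounded intervals before $T_m$. There $V$ converges to a single copy of $\Gamma$, and (\ref{emerge}) follows from (\ref{wbound}) and Step 3. If $\alpha>\alpha_c$, the limit satisfies $\|U-B\Psi\|\le CB^3$ and $\dot B=(1-\nu z)B+O(B^3)$. Take for $a$ the solution of $\dot a=(1-\nu z)a$ with $a/B\to1$ as $t\to-\infty$.
\end{proof}

\section{Properties of the limiting reaction--diffusion system}\label{sec:limit}

Once $U$ is of order one, linearization no longer applies. Near the threshold, $\Psi$ is only weakly correlated with the classes, and saturation might erase that correlation. We rule this out by monotonicity.

\subsection{Solutions that emerge from a wave}

Extend $a$ to all times by $\dot a=(1-\nu\lambda_*)a$, and write $r(x)=x-n(x,0)$.

\begin{lemma}\label{factor}
$U(t)$ has mean zero and is an odd function of the field $\Phi$. Up to a shift in time, this function depends neither on the subsequence nor on $\gamma$. On a set of fields of full measure, $\Phi\le\tilde\Phi$ and $\Phi\ne\tilde\Phi$ imply, for all $t$,
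\begin{equation}\label{monotone}
0<\tilde U_o(t)-U_o(t)\le a(t)(\tilde\Phi_o-\Phi_o).
\end{equation}
\end{lemma}

\begin{proof}
Keep the function $\nu(t)$ of $U$, and let $U^s$ solve
$$ \dot U^s=r(U^s)-\nu(t)\LL U^s,\qquad U^s(s)=a(s)\Phi . $$
This equation is Lipschitz on the space of fields with $\sum_v(4L)^{-|v|}|U_v|<\infty$, which contains $\Phi$ almost surely, and it preserves order. The solution is an odd function of $\Phi$, whose law is symmetric, so its mean is zero. If $\Phi=\Gamma$, it is also orthogonal to $\Psi$, by independence.

Apply (\ref{poincare}) to $h=U-U^s$, and use that $n(\cdot,0)$ is increasing. For $s\le t\le0$,
$$ \frac d{dt}\|h\|\le(1-\nu\lambda_*+C\|U\|)\|h\| . $$
With (\ref{emerge}) this gives $\|h(t)\|\le Ca(t)a(s)^{c_0}$. So $U^s(t)\to U(t)$ as $s\to-\infty$, and Gronwall's inequality extends this to $t>0$. In particular $\bar U=0$. The errors are summable over the negative integers. Along them, almost surely and at every vertex, $U^s\to U$ and $U(s)/a(s)\to\Phi$.

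Take two such fields with $\Phi\le\tilde\Phi$. Since $r'\le1$, the difference $\tilde U^s-U^s$ is a non-negative subsolution of $\dot h=h-\nu\LL h$. That equation is solved by $a(\tilde\Phi-\Phi)$, which gives the weak inequalities in (\ref{monotone}) at every vertex. If $\Phi\ne\tilde\Phi$, then $h=\tilde U-U$ is positive somewhere at arbitrarily early times. Since $\dot h_v\ge-Ch_v+\nu(Ah)_v$, and $\nu>0$ at those times, $h$ is positive everywhere afterwards.

For uniqueness, consider two limits as functions of the same $\Phi$, and use $\log a$ as time for each. Then $\phi=U/a$ satisfies
$$ \frac{d\phi}{d\log a}=-\frac{\nu(\LL-\lambda_*)\phi+n(a\phi,0)/a}{1-\nu\lambda_*}. $$
At fixed $\nu$, both terms of the numerator are monotone in $\phi$, the first by (\ref{poincare}). Both have norm $O(a^{c_0})$, and $\nu$ is Lipschitz in $\phi$. So the distance $\Delta$ between the two solutions satisfies $d\Delta/d\log a\le Ca^{c_0}\Delta$. As $\Delta\to0$ with $a$, it vanishes. The two limits thus follow the same orbit of (\ref{flow}).
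\end{proof}

\subsection{Convergence to rigid assignments}

\begin{lemma}\label{rigid}
Almost surely, $U_o(t)$ converges to a limit $U_o(\infty)\in\{-1,1\}$. The overlap $\omega=\ip{U(\infty)}Y$ is zero if $\Phi=\Gamma$ and positive if $\Phi=\Psi$.
\end{lemma}

\begin{proof}
Let $F(x)=\int_0^xr$, which is comparable to $x^2$ on $[-1,1]$. Since $\bar U=0$,
$$ \frac d{dt}\E F(U_o)=\|R\|^2-\nu\ip R{\LL U}\ge(1-\alpha)\|R\|^2 . $$
So $\|U\|$ is bounded below for $t\ge0$. Also $\|R\|$ is square integrable and Lipschitz, and hence tends to zero. As $\|\LL U\|\ge z\|U\|$, we have $\nu\to0$. Thus $\dot U_o=r(U_o)+o(1)$, and $U_o$ converges to $-1$, $0$ or $1$.

Two distinct ordered fields cannot both lead to $0$. If they did, the positive difference in (\ref{monotone}) would eventually satisfy $\dot h_o\ge h_o/2$. For $\Phi=\Gamma$, write $\Gamma$ as $\Gamma_o$ times its positive covariance function, plus an independent field. Given the latter, at most one value of $\Gamma_o$ outside a null set leads to $0$. So that limit has probability zero, and $\omega=0$ by independence.

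For $\Phi=\Psi$ we use a random-cluster representation, as in \cite{EKPS}. Because the $f_l$ have symmetric laws, the marked tree can be generated as follows. Give the lines independent strengths, distributed as $|f_l|$. Open each incidence between a vertex and a line with probability equal to the strength of the line. Give each resulting cluster $\mathcal C$ an independent fair sign $\epsilon_{\mathcal C}$. A label is the sign of its cluster, and a mark is its strength times that sign. By Section \ref{sec:psi}, given the strengths and the open incidences,
$$ \Psi=\sum_{\mathcal C}\epsilon_{\mathcal C}\Psi^{\mathcal C},\qquad\Psi^{\mathcal C}\ge0 . $$

Infinitely many of the fields $\Psi^{\mathcal C}$ are nonzero. To see this, let $v$ range over one line, and let $\sigma$ belong to another feature. With a fixed positive probability, the incidence of $v$ with its line in direction $\sigma$ is closed and $M(v,\sigma)$ is a nonzero function of the signs. By (\ref{MPsi}), a cluster lying beyond that incidence then has $\Psi^{\mathcal C}\ne0$. These events are independent for different $v$, and the clusters are distinct.

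Fix all signs except those of $j$ such clusters. The sign vectors that lead to $0$ form an antichain in $\{-1,1\}^j$. By Sperner's theorem their probability is $O(j^{-1/2})$. Letting $j\to\infty$ gives $U_o(\infty)=\pm1$.

It remains to show that $\omega>0$. Call the \emph{influence} of a cluster the conditional probability that flipping its sign changes $U_o(\infty)$. By monotonicity, $\omega$ is the expected influence of the cluster of the root. As a function of the signs, $U_o(\infty)$ is odd and nonzero, hence not constant. By Kolmogorov's zero--one law, some cluster has positive influence. So there is a fixed line whose cluster has positive influence with positive probability. On that event, open the finitely many incidences between this line and the root. The resulting configurations still have positive probability, because the strengths are positive. Now $U_o(\infty)$ depends only on the marks. By monotonicity, whenever flipping the old cluster changes it, so does passing from all signs $-1$ to all signs $+1$ on the merged clusters. The new cluster of the root therefore has positive influence.
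\end{proof}

Local convergence controls only bounded time intervals. The next lemma shows that little happens afterwards. It applies on the tree, and on the sample under the conclusion of Lemma \ref{spectrum}.

\begin{lemma}\label{trap}
Let $\alpha<1$. There are $\eta,\epsilon_0,C>0$, depending only on $\alpha$ and on an upper bound for $L/z$, with the following property. Suppose that at some time $\|u-S\|+|\bar S|\le\epsilon\le\epsilon_0$, where $S$ has entries $\pm1$. Then $\|u-S\|\le C\epsilon$ at all later times, and every point with $|u_i-S_i|\le\eta$ at that time keeps its sign.
\end{lemma}

\begin{proof}
Call those points good. The others have measure at most $\epsilon^2/\eta^2$. Let $E$ be the norm of $u-S$ restricted to the good points. As long as these stay within $2\eta$ of $S$ and $\|u-S\|\le\eta$, they have $R_i=-(1+O(\eta))(u_i-S_i)$, while $|R_i|\le2$ elsewhere. The diffusive term has norm $\alpha\|R\|$, so
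$$ \dot E\le-(1-\alpha-C\eta)E+2\epsilon/\eta . $$
Fix $\eta$ small. Then $E$, $\|u-S\|$ and $\|R\|$ stay below $C\epsilon$. Since $\|\LL u\|\ge z/4$, every entry of $\nu\LL u$ is at most $C\epsilon L/z$ in absolute value. For small $\epsilon_0$ this is less than the restoring force at distance $2\eta$. So neither proviso ever fails.
\end{proof}

\begin{proof}[Proof of cases 1--3 of Theorem \ref{main}]
In cases 1 and 2, take a subsequence as in Lemma \ref{select}. Given $\epsilon$, choose $T$ with $\|U(T)-U(\infty)\|\le\epsilon$. For large $m$, the vector $u(T_m+T)$ is within $2\epsilon$ of a vector of signs. Its mean is $o(1)$, and the absolute value of its overlap with $y$ is within $2\epsilon$ of $\omega$. By Lemma \ref{trap} it moves by at most $C\epsilon$ afterwards. Since $\epsilon$ is arbitrary and $\omega$ does not depend on the subsequence, the limits follow.

In case 3,
$$ \frac12\frac d{dt}\ip u{\LL u}=\ip{\LL u}R-\alpha\|R\|\,\|\LL u\|\le0 . $$
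By the spectral gap, $\|u-\bar u\|\le Cm^{-\gamma}$ for all $t$. Hence $|\ip uy|\le Cm^{-\gamma}+|\bar y|\to0$.
\end{proof}

\subsection{The effect of many features}

To prove (\ref{bless}), we first show that $U$ stays nearly parallel to the labels in mean square. Then (\ref{monotone}) transfers to $U$ the Gaussian tails of $\Psi$.

\begin{proof}[Proof of (\ref{bless})]
Constants now depend only on $\alpha$ and $\theta_0$, and $L$ is large. By (\ref{mu}), $|\mu-2\sum_l\theta_l|\le1$. So $\mu$, $z$ and $b-z$ are all of order $L$.

Given $Y_o$, reveal the marks and labels one at a time, in order of distance from the root, and consider the conditional expectation of $\Psi^0_o$. The label of a vertex at distance $j\ge1$ moves it within a range of at most $2\mu^{-j}$. The mark of a new line through a vertex at distance $j\ge0$ moves it within a range of at most $C\mu^{-j-1}$. The squares of these ranges add up to at most $C\sum_{j\ge1}(2L/\mu^2)^j\le C/L$. By the Azuma--Hoeffding inequality, $\Psi-Y$ is of order $L^{-1/2}$ in $L^2$ and in $L^4$. In particular $\|(\LL-z)Y\|\le C\sqrt L$. By (\ref{poincare}), $\LL\ge b-C$ on fields orthogonal to $1$ and $Y$.

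Write $U=BY+w$ with $w$ orthogonal to $Y$, and put $x=\|w\|/B$ and $\delta=x+L^{-1/2}$. As $t\to-\infty$, $x$ tends to a limit that is $O(L^{-1/2})$. Note that $r(BY)=r(B)Y$ and $r'\le1$. While $x$ is small, we obtain
\begin{gather*}
\nu z=\alpha\frac{r(B)}B+O(\delta),\qquad \frac{\dot B}B=(1-\alpha)\frac{r(B)}B+O(\delta),\\
\dot x\le\Big[1-\frac{r(B)}B-\nu(b-z)+C\delta\Big]x+CL^{-1/2}.
\end{gather*}
The bracket is at most $-c$ while $B$ is below a small constant. From there, $B$ reaches $1-\epsilon$ in a bounded time, where $\epsilon=\frac12\min(\eta,\epsilon_0)$ comes from Lemma \ref{trap}. Let $t_1$ be the time when it does. Up to $t_1$ we have $x\le CL^{-1/2}$ and $\dot B\ge cB$. Since $|n(s,0)|\le2|s|^{3/2}$, H\"older's inequality gives
$$ \frac d{dt}\log\frac a{\ip U\Psi}=\frac{\ip\Psi{n(U)}}{\ip U\Psi}\le CB^{1/2}. $$
The ratio on the left tends to $1$ at $-\infty$, so $a(t_1)\le C$.

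By (\ref{monotone}), both $U_o$ and $a\Psi_o-U_o$ are increasing functions of the marks. Each mark or label is stochastically increasing in the one that generates it. So the conditional expectations of both functions increase with the variable last revealed. The ranges for $U_o(t_1)$ are therefore at most $a(t_1)$ times those for $\Psi_o$. Since $\E[U_o|Y_o]=BY_o$, the Azuma--Hoeffding inequality gives
$$ \mathbb P\big(|U_o(t_1)-Y_o|>\eta\big)\le2e^{-cL}. $$
Finally, $\|U(t_1)-Y\|\le\epsilon_0$. By Lemma \ref{trap} with $S=Y$, all other points keep the correct sign forever. Decreasing $c$ removes the factor $2$.
\end{proof}

\section{Summary}

On a network with $2L$ neighbors per point, the outcome of dynamical clustering is decided while the assignments are still nearly uniform. The adaptive diffusivity holds the fastest part of the noise at the growth rate $1-\alpha$, without any knowledge of the spectrum. For $\alpha_c<\alpha<1$, this delay lets the eigenvector that carries the classes take over, however slightly it is separated from the bulk. For $\alpha<\alpha_c$, a Gaussian wave saturates first. Both outcomes are rigid and balanced, so neither property certifies a successful run.

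In the successful phase, monotonicity carries the correlation with the classes through the nonlinear stage, and makes the error exponentially small in the number of features. That argument uses the symmetry between the two classes. Unequal classes, and more than two of them, remain open.

\end{document}
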